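# Stopped Episodes: A Short Proof of the Separation between Model-based Planning and Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When many tasks share their dynamics, planning in a learned model can require far fewer episodes than imitating an expert. Zhang, Huang and Du (2026) establish this separation by invoking a reward-free exploration theorem and a lower-bound lemma for imitation. We give a short proof that invokes neither. The planner imagines that each transition is preceded by a coin that may stop the episode, and it explores by maximizing the chance of stopping. One application of the chain rule for relative entropy shows that this chance both controls the planning error and must become small. The argument also lowers the horizon dependence in the theorem's sample complexity from $H^5$ to $H^3$. The imitation bound follows by counting. We also prove the companion theorem for linear MDPs, without its exploration assumption.

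## 1 Introduction

An observed transition is useful for every task in an environment, whereas an expert's action may be useful for only one. Zhang, Huang and Du (2026), hereafter ZHD, make this precise in their main theorem (their Theorem 1). After $K$ episodes, a model-based planner has suboptimality $\tilde O(K^{-1/2})$ on all tasks at once. In contrast, every imitation learner can be made to pay linearly in the number of tasks. Their Theorem 2 is a counterpart for linear function approximation.

Most of the difficulty lies in the planner's guarantee, which ZHD import from Jin et al. (2020). A direct proof has two jobs. It must bound the error of every policy by a quantity computed in the estimated model. It must also show that exploring the true environment drives this quantity down. The existing direct proofs use a separate Bellman recursion for each job.

We do both jobs with one inequality. Stop the true and the estimated process with the same coins, and let $q$ be the stopping probability in the estimated process. For suitable coins, the relative entropy between the two stopped processes is at most $q/4$. It follows that values differ by $O(H\sqrt q)$ and that the true stopping probability is at least $q/4$.

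Our contributions are: (i) a proof of the tabular planning bound from one lemma, a union bound and Markov's inequality; (ii) a one-paragraph proof of the imitation bound, which also permits adaptive task schedules; and (iii) elementary proofs of both parts of the linear theorem.

## 2 Related Works

**Reward-Free Exploration.** Write $S$ and $A$ for the numbers of states and actions. The simplest earlier proof of the tabular planning bound that we know is the analysis of RF-UCRL by Kaufmann et al. (2021). The table lists what each proof needs beyond basic concentration and summation over visit counts.

| Proof | Episodes, up to logarithms | Further ingredients |
|---|---|---|
| Jin et al. (2020), used by ZHD | $H^5S^2A/\epsilon^2$ (leading term) | Regret theorem for EULER, policy cover, simulation lemma |
| Kaufmann et al. (2021) | $H^4S^2A/\epsilon^2$ | Two error recursions, comparison of counts with pseudo-counts |
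| Ménard et al. (2021) | $H^3S^2A/\epsilon^2$ | Several error recursions, empirical Bernstein inequality, law of total variance |
| This paper | $H^3S^2A/\epsilon^2$ | One use of the chain rule |

The $H^3$ rate and the use of $1/n$ bonuses to attain it are due to Ménard et al. They offer the chain rule as intuition for those bonuses, but their proof goes through variances. Ridel and Cohen (2026) show that the rate is optimal for reward-free exploration with step-dependent transitions.

**Absorbing States and Trajectory Laws.** Fictitious absorbing states appear in R-max (Brafman and Tennenholtz, 2002). Szita and Lőrincz (2008) add fictitious visits to such a state to the empirical counts, which is essentially our exploration rule. Soft absorption is also used by Zhang, Du and Ji (2021) and Moulin et al. (2025).

Comparing whole trajectories in Hellinger distance follows Foster et al. (2021). The closest techniques we know are those of Levy et al. (2026), who treat stopped trajectories, and of the preprint *Near-optimal PAC Learning for Low-rank MDPs* (2026), which marks trajectories with coins to compare their laws. What we add is the matching of the coins to the empirical relative entropy, which reduces the tabular analysis to inequality (1) below.

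**Imitation and Linear MDPs.** Our tabular hard instance is that of Rajaraman et al. (2020), as adapted by ZHD. Only its analysis changes. Our linear planner adapts the zero-reward elimination of RFOLIVE (Chen et al., 2022), which builds on Jiang et al. (2017). It uses a barycentric spanner (Awerbuch and Kleinberg, 2008) and the classical subset-sum pigeonhole argument behind Siegel's lemma. Wang et al. (2020) already showed that reward-free learning of linear MDPs needs no exploration assumption. Our linear hard instance keeps ZHD's idea of interleaving two action sets.

## 3 Methods

Here we describe the tabular planner. A *row* is a triple $x=(h,s,a)$ with $h<H$, and its next-state law is $P_x=P_h(\cdot\mid s,a)$. One additional row, at step $0$, has the initial distribution as its law. There are at most $HSA$ rows, and a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ uses $H$ distinct rows.

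Given numbers $b(x)\in[0,1]$, a *stopped episode* runs as usual with one change. On reaching row $x$, it stops with probability $b(x)$, before the next state is drawn. Stopping is only imagined, and real episodes always run to the end.

> **Algorithm 1.** Set $\beta=4\big(S\log K+\log(2HSA/\delta)\big)$. For $k=1,\dots,K$:
>
> 1. Let $n_k(x)$ be the number of earlier visits to row $x$. Let $\hat P_k$ be the empirical model, arbitrary on unvisited rows.
> 2. Set $b_k(x)=\beta/(n_k(x)+\beta)$.
> 3. Choose $\pi_k$ to maximize the stopping probability in $\hat P_k$, and call the maximum $q_k$.
> 4. Run $\pi_k$ and record its trajectory $\tau_k$.
>
> Return the model $\hat P_k$ with the smallest $q_k$. For task $c$, use an optimal policy $\hat\pi_c$ of this model.

Step 3 is ordinary dynamic programming, with reward $1$ for stopping. Exploration never consults the task, so any task schedule will do.

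## 4 Theoretical Insights

We state the results here and prove them in Appendices A and B.

**Setting.** Tasks $c\in\mathcal C$ share the states, a finite action set, the horizon $H$, the initial distribution $\rho$ and the kernels $P_h$. Rewards lie in $[0,1]$ and have means $r_{h,c}$. Define

$$J_c(\pi)=\mathbb E^\pi\sum_{h=1}^H r_{h,c}(s_h,a_h),\qquad \mathrm{gap}_c(\pi)=\max_{\pi'}J_c(\pi')-J_c(\pi).$$

Each learner has $K\ge1$ episodes, divided among the tasks in advance. The planner chooses its own exploration policies. The imitation learner sees the states and actions of a deterministic optimal expert, and never sees a reward. Throughout, $\delta\in(0,1)$.

**Tabular Setting.** The state space is finite, there are $C$ tasks, and the planner knows their reward functions.

**Theorem 1 (Tabular).**

**(i)** With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all reward functions,

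$$\mathrm{gap}_c(\hat\pi_c)\le 26\sqrt{\frac{H^3SA\,\big(S\log K+\log(2HSA/\delta)\big)\log(eK)}{K}}.$$

**(ii)** Let $S,A\ge2$. For every imitation learner, even one that knows the dynamics and chooses tasks adaptively, there is an instance on which its output satisfies

$$\mathbb E\Big[\frac1C\sum_c\mathrm{gap}_c(\hat\pi_c)\Big]\ge\frac1{16}\min\Big\{H,\frac{HSC}{K}\Big\}.$$

This implies Theorem 1 of ZHD, whose formal upper bound is $\tilde O(\sqrt{H^5S^2A/K})$. At accuracy $\epsilon$, planning now wins once $C\gtrsim H^2SA/\epsilon$, up to logarithms, in place of their $H^4SA/\epsilon$.

**Linear Function Approximation.** The features $\phi(s,a)\in\mathbb R^d$ and $\psi(c)\in\mathbb R^{d'}$ are known and have norm at most $1$. The set $\psi(\mathcal C)$ is compact and spans $\mathbb R^{d'}$. For unknown signed measures $\mu_h$ and matrices $\Theta_h$,

$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_{h,c}(s,a)=\phi(s,a)^\top\Theta_h\psi(c).$$

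The planner observes noisy rewards. ZHD normalize $\|\mu_h(\mathcal S)\|,\|\Theta_h\psi(c)\|\le\sqrt d$ and $\|\Theta_h\|_F\le\sqrt{dd'}$. They also assume that at each step some policy has $\mathbb E^\pi[\phi\phi^\top]\succeq\kappa I$, where $\kappa>0$.

A *classifier policy* picks an action maximizing a score $f(\phi(s,a),\psi(c))$. Ties are broken in a fixed order or uniformly at random.

**Theorem 2 (Linear).**

**(i)** There is a planner that fits the dynamics and the bilinear reward model and, with probability at least $1-\delta$, attains

$$\mathrm{gap}_c(\hat\pi_c)=\tilde O\Big(d^2H^3(H^2+d')\sqrt{d'/K}\Big)\qquad\text{for all }c\in\mathcal C.$$

No exploration assumption is needed. Here $\tilde O$ hides logarithms in $d,d',H,K$ and $1/\delta$.

**(ii)** For every $A\ge2$, there is an instance meeting all the assumptions above on which no classifier policy is optimal for every task, if its score is a polynomial of degree at most $2A-2$ in $\psi(c)$.

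Since $\kappa\le1$, part (i) implies ZHD's bound $\tilde O(\mathrm{poly}(d,d',H)/(\kappa\sqrt K))$. Part (ii) contains their statement for degrees below $A$.

## 5 Conclusion and Limitations

The tabular separation follows from one entropy inequality and one count. The tabular planner is computationally efficient. The linear planner, however, is only a statistical construction. We claim neither efficiency nor an optimal polynomial for it, and ZHD's theorem asserts neither. We do not revisit their separate one-step error decomposition for the robot system.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- J. Chen, A. Modi, A. Krishnamurthy, N. Jiang and A. Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. arXiv:2206.10770, 2022.
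- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. arXiv:2002.02794, 2020.
- E. Kaufmann, P. Ménard, O. D. Domingues, A. Jonsson, E. Leurent and M. Valko. Adaptive reward-free exploration. *ALT*, 2021. arXiv:2006.06294.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021. arXiv:2007.13442.
- A. Moulin, G. Neu and L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. arXiv:2502.13900, 2025.
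- *Near-optimal PAC Learning for Low-rank MDPs.* arXiv:2612.28975, 2026.
- N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- I. Szita and A. Lőrincz. The many faces of optimism. arXiv:0810.3451, 2008.
- R. Wang, S. Du, L. Yang and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.
- X. Zhang, R. Huang and Y. Du. World Action Planner: generalizable robot decision-making with action-conditioned world models. arXiv:2607.27599, 2026.
- Z. Zhang, S. Du and X. Ji. Nearly minimax optimal reward-free reinforcement learning. *ICML*, 2021. arXiv:2010.05901.

## A Tabular MDPs

### A.1 Model-based Planning Agent

We use the chain rule in its usual form. The relative entropy between two laws of a finite sequence is the expected sum, under the first law, of the relative entropies between the conditional laws of successive entries.

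**Lemma 1.** Suppose that $(1-b(x))\,\mathrm{KL}(\hat P_x\|P_x)\le b(x)/4$ whenever $b(x)<1$. Fix a policy $\pi$, and let $q$ and $p$ be its stopping probabilities in $\hat P$ and $P$. Writing $\hat J_c$ for values in $\hat P$, we have

$$q\le4p\qquad\text{and}\qquad|\hat J_c(\pi)-J_c(\pi)|\le2H\sqrt q\quad\text{for every reward function.}$$

*Proof.* Let $\hat\nu$ and $\nu$ be the laws of the stopped episode in $\hat P$ and $P$. Actions and coins have the same conditional laws in both, so only transitions contribute to the chain rule:

$$\mathrm{KL}(\hat\nu\|\nu)=\sum_{x:\,b(x)<1}\hat\nu(\text{reach }x)\,(1-b(x))\,\mathrm{KL}(\hat P_x\|P_x)\le\frac14\sum_x\hat\nu(\text{reach }x)\,b(x)=\frac q4.\tag{1}$$

The last equality holds because an episode stops at most once.

From $\log z\ge2(1-z^{-1/2})$ we get $\mathrm{KL}(\hat\nu\|\nu)\ge\|\sqrt{\hat\nu}-\sqrt\nu\|_2^2$. Restricting both vectors to an event $E$ and using the triangle inequality gives

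$$\sqrt{\hat\nu(E)}-\sqrt{\nu(E)}\le\tfrac12\sqrt q,\qquad\text{and hence}\qquad\hat\nu(E)-\nu(E)\le\sqrt q.$$

When $E$ is the event of stopping, the first inequality gives $q\le4p$. When $E$ is a set of complete trajectories, the second gives, for the unstopped laws,

$$\hat P^\pi(E)\le\hat\nu(E)+q\le\nu(E)+\sqrt q+q\le P^\pi(E)+2\sqrt q.$$

So these laws are within $2\sqrt q$ in total variation. Returns lie in $[0,H]$, which proves the second claim. ∎

*Proof of Part (i), Theorem 1.*

**The lemma applies.** Draw in advance an i.i.d. list from each $P_x$, and let the $n$-th visit to $x$ use the $n$-th entry. For $1\le n<K$, the first $n$ entries have at most $K^{S-1}$ possible empirical laws. A sequence with empirical law $\sigma$ is $e^{-n\mathrm{KL}(\sigma\|P_x)}$ times as likely under $P_x$ as under $\sigma$. So $\sigma$ occurs with probability at most $e^{-n\mathrm{KL}(\sigma\|P_x)}$.

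Take a union bound over $x$, $n$ and $\sigma$. Except with probability $HSA\,K^Se^{-\beta/4}=\delta/2$, every visited row satisfies

$$n_k(x)\,\mathrm{KL}(\hat P_{k,x}\|P_x)\le\beta/4\qquad\text{for all }k.$$

Dividing by $n_k(x)+\beta$ gives the hypothesis of Lemma 1.

**Stopping becomes rare.** Let $U_k=1-\prod_{x\in\tau_k}(1-b_k(x))\in[0,1]$. Its mean given the past is the true stopping probability $p_k$ of $\pi_k$. Each visit to a row increases its count, and $\beta\ge1$, so

$$\sum_kU_k\le\sum_k\sum_{x\in\tau_k}b_k(x)\le HSA\sum_{n=0}^{K-1}\frac{\beta}{n+\beta}\le HSA\,\beta\log(eK).$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E[e^{-U_k}\mid\text{past}]\le e^{-p_k/2}$. Hence $\mathbb E\exp\sum_k(p_k/2-U_k)\le1$. By Markov's inequality, except with probability $\delta/2$,

$$\sum_kp_k\le2\sum_kU_k+2\log(2/\delta).$$

**Conclusion.** On both good events, $q_k\le4p_k$ and $\log(2/\delta)\le\beta/4$ give

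$$q_*:=\min_kq_k\le\frac4K\sum_kp_k\le\frac{10\,HSA\,\beta\log(eK)}K.$$

In the returned model, every policy stops with probability at most $q_*$. By Lemma 1, every value is then accurate to $2H\sqrt{q_*}$. Thus $\mathrm{gap}_c(\hat\pi_c)\le4H\sqrt{q_*}$. Substituting $\beta$ and using $4\sqrt{40}<26$ finishes the proof. ∎

### A.2 Imitation Learning Agent

*Proof of Part (ii), Theorem 1.* Make every state absorbing. Give each of $S-1$ *light* states the initial mass

$$\xi=\min\Big\{\frac1{S-1},\frac C{2K}\Big\},$$

and put the remaining mass on the last state. For each pair $(c,s)$, draw the expert's action uniformly and independently. That action earns $1$ and all others earn $0$.

An episode reveals the expert's action at just one pair, and this pair is light with probability $(S-1)\xi$. So the expected number of light pairs revealed is at most $K(S-1)\xi\le C(S-1)/2$, which is half of them.

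Given the data and the learner's randomness, the expert's action at an unrevealed pair is still uniform. An episode started at that pair therefore loses $H(1-1/A)\ge H/2$ in expectation. Each light pair has test probability $\xi/C$, so the expected average gap is at least

$$\frac{C(S-1)}2\cdot\frac\xi C\cdot\frac H2=\frac H4\min\Big\{1,\frac{(S-1)C}{2K}\Big\}\ge\frac1{16}\min\Big\{H,\frac{HSC}K\Big\}.$$

Some fixed choice of the expert's actions has at least this expected gap. ∎

## B Linear Function Approximation

### B.1 Model-based Planning Agent

We use two textbook facts.

- **Nets.** For $0<\eta\le1$, the unit ball of a normed space of dimension at most $D$ contains an $\eta$-net of size at most $(3/\eta)^D$.
- **Hoeffding's inequality.** An average of $m$ independent variables, each in an interval of length $R$, is within $R\sqrt{\lambda/(2m)}$ of its mean with probability at least $1-2e^{-\lambda}$.

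**Bellman Residuals.** Let $L$ be the space of functions $\langle\phi(\cdot,\cdot),w\rangle$ with the supremum norm. The space $\mathcal W=\mathbb R\times L^H$ has dimension at most $D=dH+1$. Write $\|\cdot\|_{\max}$ and $\|\cdot\|_{\rm sum}$ for the maximum and the sum of the norms of the components.

For $Q=(Q_0,\dots,Q_H)\in\mathcal W$, put $V_h=\max_aQ_h(\cdot,a)$ and $V_{H+1}=0$. Define its residual by

$$(\Delta Q)_0=Q_0-\mathbb E_\rho V_1,\qquad(\Delta Q)_h=Q_h-P_hV_{h+1}.$$

Linearity of the transitions gives $\Delta Q\in\mathcal W$. By backward induction, $\Delta$ is a bijection of $\mathcal W$ and

$$\|Q\|_{\max}\le\|\Delta Q\|_{\rm sum}\le3H\|Q\|_{\max}.\tag{2}$$

Define an observable statistic and a linear functional on $\mathcal W$ by

$$F_Q(\tau)=Q_0-\sum_{h=1}^H\big(V_h(s_h)-Q_h(s_h,a_h)\big),\qquad\ell^\pi(g)=g_0+\mathbb E^\pi\sum_{h=1}^Hg_h(s_h,a_h).$$

Telescoping gives

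$$\ell^\pi(\Delta Q)=\mathbb E^\pi F_Q\le Q_0,\qquad\text{with equality when $\pi$ is greedy for $Q$.}\tag{3}$$

**Data Collection Protocol.** Choose tasks $c_1,\dots,c_{d'}$ maximizing $|\det(\psi(c_1),\dots,\psi(c_{d'}))|$. By Cramer's rule, every $\psi(c)$ equals $\sum_i\alpha_i(c)\psi(c_i)$ with $|\alpha_i(c)|\le1$. Set

$$T=\lfloor D\log_2(6K^2)\rfloor+1,\quad n=\Big\lfloor\frac K{Td'}\Big\rfloor,\quad\lambda=\log\frac{2T\big((3n)^D+d'\big)}\delta,\quad\varepsilon=8H\sqrt{\frac\lambda n}.$$

We may assume $n\ge1$, since otherwise the theorem follows from $\mathrm{gap}_c\le H$.

There are $T$ rounds, and $\hat{\mathbb E}_j$ denotes the average over the trajectories of round $j$. In round $t$, choose $Q^t$ to maximize $Q_0$ over

$$\big\{Q\in\mathcal W:\ \|Q\|_{\max}\le1,\ \ |\hat{\mathbb E}_jF_Q|\le2\varepsilon\text{ for all }j<t\big\}.$$

This set is compact and contains $0$. Run the greedy policy $\pi_t$ of $Q^t$ for $n$ episodes on each $c_i$. Leftover episodes go to $c_1$ and are ignored, so the schedule is fixed in advance.

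Let $R_{t,i}$ be the average return on $c_i$ in round $t$, and put $R_t(c)=\sum_i\alpha_i(c)R_{t,i}$. With probability at least $1-\delta$, for all $t$, $Q$ and $c$,

$$|\hat{\mathbb E}_tF_Q-\mathbb E^{\pi_t}F_Q|\le\varepsilon\|Q\|_{\max},\qquad|R_t(c)-J_c(\pi_t)|\le d'\varepsilon.\tag{4}$$

To see this, condition on the earlier rounds. Apply Hoeffding's inequality to the $d'$ average returns, and to $F_Q$ for each $Q$ in a $1/n$-net of the unit ball of $\|\cdot\|_{\max}$. Each such $F_Q$ lies in an interval of length $2H$. Since $|F_Q-F_{Q'}|\le3H\|Q-Q'\|_{\max}$, the error on the whole ball is at most $H\sqrt{2\lambda/n}+6H/n\le\varepsilon$. Positive homogeneity of $Q\mapsto F_Q$ and the identity $J_c=\sum_i\alpha_i(c)J_{c_i}$ then give (4).

**Lemma 2.** Assume (4). If $\|g\|_{\rm sum}\le1$ and $|\ell^{\pi_t}(g)|\le\varepsilon$ for all $t$, then $|\ell^\pi(g)|\le3T\varepsilon$ for every policy $\pi$.

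*Proof.* In the norm dual to $\|\cdot\|_{\rm sum}$, the $2^T$ subset sums of $\ell^{\pi_1},\dots,\ell^{\pi_T}$ lie in the ball of radius $T\le K$. Since $2^T>(6K^2)^D$, two distinct subsets have sums within $1/K$ of each other. Cancel their common terms and let $t$ be the largest remaining index. Then

$$\Big\|\ell^{\pi_t}-\sum_{j<t}\sigma_j\ell^{\pi_j}\Big\|\le\frac1K\qquad\text{for some }\sigma_j\in\{-1,0,1\}.$$

Evaluate this at $\Delta Q^t$. By (2), (3), (4) and the constraints on $Q^t$,

$$Q_0^t=\ell^{\pi_t}(\Delta Q^t)\le3(t-1)\varepsilon+3H/K\le3T\varepsilon.$$

Now let $Q=\Delta^{-1}(\pm g)$. By (2), (3) and (4), $Q$ is feasible in round $t$. Hence $\pm\ell^\pi(g)\le Q_0\le Q_0^t$. ∎

*Proof of Part (i), Theorem 2.* Consider all linear models $M$ with the given features and with mean rewards in $[0,1]$. Let $Q^{M,c}\in\mathcal W$ list the optimal value and the optimal $Q$-functions of task $c$ in $M$, so that $\|Q^{M,c}\|_{\max}\le H$. The planner returns any model satisfying

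$$|\hat{\mathbb E}_tF_{Q^{M,c}}-R_t(c)|\le(H+d')\varepsilon\qquad\text{for all }t,c,$$

or an arbitrary model if there is none. For task $c$, it uses that model's optimal policy $\hat\pi_c$, which is greedy for $Q^{M,c}$.

Assume (4). For the true model, $\Delta Q^{M,c}$ equals $r_c:=(0,r_{1,c},\dots,r_{H,c})$. So the true model passes the test, by (3) and (4).

For the returned model, put $Q=Q^{M,c}$ and $g=\Delta Q-r_c$. Then

$$\ell^\pi(g)=\mathbb E^\pi F_Q-J_c(\pi),\qquad\|g\|_{\rm sum}\le4H^2,\qquad|\ell^{\pi_t}(g)|\le2(H+d')\varepsilon.$$

Apply Lemma 2 to $g/B$, where $B=4H^2+2d'$. This gives $|\mathbb E^\pi F_Q-J_c(\pi)|\le3TB\varepsilon$ for every $\pi$. By (3), $\hat\pi_c$ maximizes $\mathbb E^\pi F_Q$, so $\mathrm{gap}_c(\hat\pi_c)\le6TB\varepsilon$. Finally, $T=\tilde O(dH)$ and $\varepsilon=\tilde O(dH^2\sqrt{d'/K})$. ∎

### B.2 Imitation Learning Agent

*Proof of Part (ii), Theorem 2.* Take $H=2$, states $\{0,1,2,3\}$ and uniform $\rho$. The tasks are $t_i=i/(2A)$ for $i=1,\dots,2A$, with $\psi(c)=(1-c,c)$. Put $\gamma(t)=\big((1-t)^2,\ t^2,\ 2t(1-t)\big)$ and

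$$\phi(0,a)=e_{\min\{a,3\}},\quad\phi(1,a)=\gamma(t_{2a-1}),\quad\phi(2,a)=\gamma(t_{2a}),\quad\phi(3,a)=\gamma(0).$$

These are probability vectors, so we may set $P_h(j\mid s,a)=\phi_j(s,a)$ for $j=1,2,3$. Let $\Theta_1=0$, and let $\Theta_2$ have rows $(1,0),(0,1),(1,1)$. Rewards lie in $[0,1]$ and all the normalizations hold. The uniform policy sees every $\gamma(t_i)$ with positive probability at both steps. These vectors span $\mathbb R^3$, so $\kappa>0$.

At step 2, the feature $\gamma(t)$ earns

$$\gamma(t)^\top(1-c,\ c,\ 1)=1-c+c^2-(t-c)^2,$$

which is uniquely maximized at $t=c$. So on task $t_i$, the unique optimal first action in state $0$ is $1$ for odd $i$ and $2$ for even $i$.

Suppose a score $f$ of degree at most $2A-2$ is optimal on every task. Then $p(c)=f(e_1,\psi(c))-f(e_2,\psi(c))$ is a polynomial of degree at most $2A-2$ with $(-1)^{i-1}p(t_i)\ge0$ for all $i$. Its finite difference of order $2A-1$ vanishes:

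$$\sum_{i=1}^{2A}\binom{2A-1}{i-1}(-1)^{i-1}p(t_i)=0.$$

Every term is nonnegative, so every $p(t_i)$ is zero. Actions $1$ and $2$ thus tie on all tasks, and the classifier cannot alternate between them. This is a contradiction. ∎
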